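\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\title{Exact infinite-horizon asymptotics for random walks\\ with truncated lognormal and Weibull-type steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the probability that a random walk with negative drift ever exceeds $x$ when its steps are truncated at $y\to\infty$. The level $x$ may depend on $y$ in any way. The steps have a heavy tail that is lighter than every power and satisfies a regularity condition, which covers lognormal, Weibull and nearly exponential tails. We locate the levels at which the Cram\'er-Lundberg approximation becomes valid and, for Weibull tails, find a phase transition in the way ruin occurs. As applications, we prove an inequality of Janssen and Zwart for tails for which they conjectured it to fail, and solve their re-insurance problem for Weibull claims when the ratio of capital to retention is not an integer.
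\end{abstract}

\section{Introduction and main results}

Consider a random walk whose i.i.d.\ steps $X,X_1,X_2,\dots$ have a finite mean $\mu<0$ and a heavy right tail $\Fb(u)=\prob(X>u)=e^{-q(u)}$. We cap the steps at height $y$ and study
\begin{equation}
\psi(x)=\prob(M(y)>x),\qquad M(y)=\sup_{n\ge0}\sum_{i=1}^n\min\{X_i,y\}.
\end{equation}
This is the ruin probability of an insurer with capital $x$ whose loss per period is limited to $y$. Two extreme cases are classical. If $y=\infty$ and the integrated tail is subexponential, ruin is caused by one big step, and \cite{Ver}
\begin{equation}\label{ver}
\prob(M(\infty)>x)\sim\frac1{|\mu|}\int_x^\infty\Fb(u)\,du,\qquad x\to\infty .
\end{equation}
If $y$ is fixed, put $\varphi_y(\theta)=\expec[e^{\theta\min\{X,y\}}]$ and let $\gamma=\gamma(y)>0$ solve $\varphi_y(\gamma)=1$. For non-lattice steps, Lundberg's inequality and the Cram\'er-Lundberg approximation \cite{Asm} state that
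\begin{equation}\label{cl}
\psi(x)\le e^{-\gamma x},\qquad \psi(x)\sim C(y)e^{-\gamma x}\quad\text{as }x\to\infty .
\end{equation}
Our aim is to describe the whole range between \eqref{ver} and \eqref{cl}.

Asmussen and Pihlsg\aa rd \cite{AP} found the asymptotics of $\gamma(y)$ for L\'evy processes with regularly varying jumps or jumps with tail $e^{-\sqrt u}$. Janssen and Zwart \cite{JZ} derived explicit bounds for $\psi$. If $\expec[X^2]<\infty$ and $q$ is concave and eventually lies between $(\log u)^{1+\kappa}$ and $u^{1-\kappa}$ for some $\kappa>0$, they show for $\eta\in(0,1)$ and large $y$ that
\begin{equation}\label{jz}
\psi(x)\le\left(\frac{y\Fb(y)}{\eta|\mu|}\right)^{x/y},\qquad x>0 .
\end{equation}
They conjecture that \eqref{jz} fails for $q(u)=u/(\log u)^\zeta$, $\zeta\in(0,1)$. For a related re-insurance model with regularly varying claims and $x/y$ fixed and not an integer, they obtain exact asymptotics, and they leave the Weibull case open.

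More is known about finite sums of truncated variables. For regularly varying tails, exact asymptotics with a bounded number of big jumps are given in \cite{Cha,KM,CB}. For Weibull-type tails, the results that we know of are on the logarithmic scale \cite{BBRZ,KLP}.

We work under the following condition, in which $h=q'$ is the hazard rate.

\medskip\noindent
{\bf Assumption A.} {\em The function $q$ is twice continuously differentiable on a half-line, and $h(u)\to0$. The function $\Gamma(u)=-u^2q''(u)$ is regularly varying with index $\xi\in[0,1]$, and $\Gamma(u)\ge q(u)^\kappa$ for some $\kappa\in(0,1)$ and all large $u$.}

\medskip\noindent
The scales in our results are set by
\[
\Lambda(u)=q(u)-uh(u).
\]
Assumption A holds for lognormal tails and for $q(u)=(\log u)^\beta$, $\beta>1$, with $\xi=0$ and $\Lambda\sim q$. It holds for Weibull tails $q(u)=u^\xi$, $0<\xi<1$, with $\Lambda=(1-\xi)q$. It also holds for $q(u)=u/(\log u)^\zeta$, $\zeta>0$, with $\xi=1$ and $\Lambda=\zeta q/\log u$. It excludes Pareto tails and asks for more smoothness than \eqref{jz} does. The left tail only needs a finite mean.

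We begin with the case that $x/y$ is bounded.

\begin{theorem}\label{thm1}
Let Assumption A hold, fix an integer $n\ge1$, and let $y\to\infty$.
\begin{enumerate}[(i)]
\item If $\rho=x-(n-1)y\to\infty$ and $ny-x\to\infty$, then
\[
\psi(x)\sim|\mu|^{-n}\int_{(0,y]^n}I(u_1+\dots+u_n>x)\prod_{i=1}^n\Fb(u_i)\,du_i .
\]
\item If, moreover, $\rho/y\to r\in(0,1)$, then
\begin{equation}\label{product}
\psi(x)\sim\frac{n\Fb(\rho)}{|\mu|h(\rho)}\left(\frac{\Fb(y)}{|\mu|(h(\rho)-h(y))}\right)^{n-1}.
\end{equation}
\item Let $M$ be a copy of $M(\infty)$ that is independent of the $X_i$. Uniformly for bounded $z$,
\[
\psi(ny+z)\sim\Fb(y)^n\sum_{m\ge0}\binom{m+n-1}{m}\prob(X_1+\dots+X_m+M>z).
\]
\end{enumerate}
\end{theorem}

In \eqref{product}, $n-1$ jumps fall just short of $y$, and one jump of intermediate size supplies the rest. When $x/y\to\infty$, the shortfalls add up, and it may be cheaper to adjust them than to use an intermediate jump. Our main result accounts for both possibilities. To state it, put
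\begin{equation}\label{cutoffs}
k=\frac xy,\qquad N=\min\{k,\Gamma(y)\}^{1/4},\qquad a=q^{-1}(N),\qquad b=y\sqrt{N/\Gamma(y)} .
\end{equation}
For $\theta\in\Theta=[h(y-b),h(a)]$, let $v\in[a,y-b]$ solve $h(v)=\theta$, and define
\begin{equation}\label{defK}
K(\theta)=\frac{\varphi_y(\theta)-\varphi_v(\theta)}{1-\varphi_v(\theta)} .
\end{equation}
This function is positive for large $N$. Finally, let
\begin{equation}\label{defA}
A(z)=\sum_{n\ge1}A_n(z),\qquad
A_n(z)=\frac{\min_{\theta\in\Theta}K(\theta)^ne^{-\theta z}}{\sqrt{2\pi n}\,\big(1+h(y)(y-z/n)^+\big)} .
\end{equation}

\begin{theorem}\label{thm2}
Let Assumption A hold. If $y\to\infty$, $x/y\to\infty$ and $x/y\le q(y)^3$, then
\begin{equation}\label{main}
\psi(x)\sim A(x)+\frac{x}{y|\mu|}\int_a^{y-b}\Fb(u)A(x-u)\,du .
\end{equation}
\end{theorem}

By ladder heights we mean the successive increments of the running maximum of the truncated walk. The first term in \eqref{main} comes from paths with no ladder height in $(a,y-b]$, and the second from paths with exactly one. We next describe their competition when $x/y$ is of order $\Lambda(y)$. Let $g_\xi$ be the function of period one with
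\[
g_\xi(s)=\frac{s^\xi-s}{1-\xi},\qquad 0<s\le1,
\]
read as $-s\log s$ if $\xi=1$. Put $\beta_t(D)=D-t-t\log(D/t)$ and, with $\sup\emptyset=0$,
\begin{equation}\label{tcrit}
t_\xi=\sup\big\{t>0:\ s+g_\xi(s)<t\log(1-s+se^{1/t})\text{ for some }s\in(0,1)\big\}.
\end{equation}

\begin{theorem}\label{thm3}
Let Assumption A hold. Let $y\to\infty$, $x/(y\Lambda(y))\to t\in(0,\infty)$, and $x/y\to r$ modulo one. Then
\begin{equation}\label{rate}
-\frac{\log\big(e^{\gamma x}\psi(x)\big)}{\Lambda(y)}\to\mathcal I(t,r):=\min_{D>0}\{\beta_t(D)+g_\xi(r+D)\}.
\end{equation}
Let $\pi_\delta$ be the conditional probability, given $M(y)>x$, that some ladder height lies in $(\delta y,(1-\delta)y]$.
\begin{enumerate}[(i)]
\item If $t>t_\xi$, then $\pi_\delta\to0$ for every $r$ and every $\delta\in(0,1/2)$.
\item If $t<t_\xi$, there is a non-empty open set of $r$ for which $\pi_\delta\to1$ for all small $\delta>0$.
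\end{enumerate}
We have $t_0=0$, and $0<t_\xi<\infty$ for $\xi>0$.
\end{theorem}

The last theorem covers all remaining levels. Define
\[
\vartheta_\tau(u)=1+2\sum_{j\ge1}e^{-2\pi^2j^2\tau}\cos(2\pi ju),\qquad
\ell=\frac{\varphi_y'(\gamma)}{1-\varphi_v(\gamma)},
\]
where $v$ is the large solution of $h(v)=\gamma$.

\begin{theorem}\label{thm4}
Let Assumption A hold and let $y\to\infty$. Then $y-\ell\sim y/\Lambda(y)$ and
\begin{equation}\label{gamma}
e^{-\gamma y}\sim\frac{y\Fb(y)}{|\mu|\Lambda(y)} .
\end{equation}
For every $\delta>0$, uniformly in $\tau=x/(y\Lambda(y)^2)\ge\delta$,
\begin{equation}\label{theta}
\psi(x)\sim\frac{e^{-\gamma x}}{q(y)}\,\vartheta_\tau(x/\ell).
\end{equation}
In particular $C(y)\sim1/q(y)$, and $\psi(x)\sim C(y)e^{-\gamma x}$ holds uniformly in $x\ge x_0(y)$ if and only if $x_0(y)/(y\Lambda(y)^2)\to\infty$.
\end{theorem}

For bounded $x$ we have $\psi(x)\sim\prob(M(\infty)>x)$. Every sequence $(x,y)$ with $y\to\infty$ has a subsequence to which this fact or one of Theorems \ref{thm1}, \ref{thm2} and \ref{thm4} applies, so no level is left out. For Weibull tails, the transition in Theorem \ref{thm3} occurs at $x$ of order $y^{1+\xi}$, while the Cram\'er-Lundberg approximation requires $x\gg y^{1+2\xi}$. For lognormal tails it requires $x\gg y(\log y)^4$.

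By \eqref{cl} and \eqref{gamma}, for every $c>1$ and all large $y$,
\begin{equation}\label{sharp}
\psi(x)\le\left(\frac{c\,y\Fb(y)}{|\mu|\Lambda(y)}\right)^{x/y},\qquad x>0,
\end{equation}
and this is false for every $c<1$. Since $\Lambda(y)\to\infty$, \eqref{sharp} implies \eqref{jz} under Assumption A. In particular \eqref{jz} does hold for $q(u)=u/(\log u)^\zeta$, contrary to the conjecture in \cite[Section 3, Remark 2]{JZ}.

Several ideas in the proofs are classical. An exponentially tilted bulk combined with one exceptional jump appears in A.V.~Nagaev's work on untruncated Weibull sums \cite{Nag}; see also \cite{BB}. The convolution bound in \eqref{pitman} goes back to Pitman \cite{Pit}. Lemma \ref{llt} is an estimate of Bahadur-Rao type \cite{BR}, proved by smoothing as in Stone \cite{Sto}. The main new difficulty is that the tilt, the number of nearly maximal jumps and the size of the exceptional jump all range over many scales. We deal with this by splitting the tilted step distribution at the point $v$ where the hazard rate equals the tilt, and by bounding every error term by a small multiple of $\psi(x)$ itself.

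Sections \ref{sec1}--\ref{sec4} contain the proofs of Theorems \ref{thm1}--\ref{thm4}, in that order. Section \ref{sec5} treats the re-insurance model of \cite{JZ}. Two lemmas on ladder heights are proved in the appendix.

\section{Proof of Theorem \ref{thm1}}\label{sec1}

We first fix notation for the whole paper. We always take $y$ large, and $c,C$ are positive constants that do not depend on $x$ and $y$. For a measure $\nu$, we write $\nu_E$ for its restriction to $E$, and $\hat\nu(\theta)=\int e^{\theta u}\nu(du)$. Put $w=-q''$ and
\[
\Phi(du)=|\mu|^{-1}\Fb(u)I(0<u\le y)\,du .
\]

We have $\Lambda'(u)=\Gamma(u)/u$ and $h(u)=\int_u^\infty w$. By Karamata's theorem \cite{BGT}, $\Lambda$ and $h$ are regularly varying with indices $\xi$ and $\xi-1$, while $\Gamma/\Lambda\to\xi$ and $\Gamma(u)/(uh(u))\to1-\xi$. Also, $w$ is regularly varying with a negative index. Hence there is a $u_0$ such that, for $u'\ge u\ge u_0$,
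\begin{equation}\label{basic}
6\le q(u)^\kappa\le\Gamma(u)\le2\min\{\Lambda(u),uh(u)\}\le q(u),\qquad w(u')\le2w(u).
\end{equation}
Since $\Gamma\to\infty$, we have $\Lambda(u)/\log u\to\infty$. Thus, for every $j$,
\begin{equation}\label{tailint}
\sup_{u\ge a}u^je^{-\Lambda(u)}+\int_a^\infty u^je^{-\Lambda(u)}du=O(e^{-\Lambda(a)/2}),\qquad a\to\infty .
\end{equation}
For $u\ge u_0$, the definition of $\Lambda$ and the concavity of $q$ give
\begin{equation}\label{pitman}
e^{\theta u}\Fb(u)\le e^{-\Lambda(u)}\quad\text{if }\theta\le h(u),\qquad
\Fb(u)\Fb(t-u)\le e^{-\Lambda(u)}\Fb(t)\quad\text{if }t\ge2u .
\end{equation}
By dominated convergence, $\int_0^t\Fb(u)\Fb(t-u)du\sim2\Fb(t)\int_0^\infty\Fb$. This relation implies that the integrated tail is subexponential \cite{Klu}, so \eqref{ver} holds.

Let $F_y$ be the law of $\min\{X,y\}$ and $\Pi$ that of $M(y)$. Let $H$ be the defective law of the first strict ascending ladder height, $p$ its mass, and $J=H/(1-p)$. Let $U$ be the renewal measure on $(-\infty,0]$ of the weak descending ladder heights. The Wiener-Hopf identities \cite[Chapter VIII]{Asm} read
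\begin{equation}\label{wh}
(\delta_0-F_y)*U=\delta_0-H,\qquad \Pi=(1-p)\sum_{i\ge0}H^{*i},\qquad \frac{U*\Pi}{1-p}=\sum_{m\ge0}F_y^{*m}.
\end{equation}
If $W_E$ is the number of ladder heights in $E$, then choosing $j$ of them gives
\begin{equation}\label{factorial}
\prob(W_E\ge j,\,M(y)>x)\le\expec\Big[\binom{W_E}{j};M(y)>x\Big]=\big(J_E^{*j}*\Pi^{*(j+1)}\big)(x,\infty).
\end{equation}
We also write $G_a=(1-p)\sum_{i\ge0}H_{(0,a]}^{*i}$. The mass $|G_a|$ of this measure lies between $\prob(M(\infty)\le a)$ and $1$.

\begin{lemma}\label{ladder}
As $y\to\infty$, $p$ increases to a limit in $(0,1)$. The measures $H$ and $U$ converge to their untruncated versions in total variation, on bounded sets in the case of $U$. The $U$-measure of unit intervals is bounded, and $J(u,u+1]\le C\Fb(u)$ for $u\ge0$. For every $\eps>0$ there is an $L$ such that
\begin{equation}\label{local}
|J(E)-\Phi(E)|\le\eps\,\Phi(E)
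\end{equation}
for all intervals $E=(u,u']\subset(L,y]$ of length at least $L$.
\end{lemma}

By \eqref{local}, we may replace $J$ by $\Phi$ when integrating, over a long interval far from the origin, a function that changes by a factor $1+o(1)$ over bounded distances. Cutting an interval $E\subset(0,y]$ of length at least one into pieces of lengths in $[1,2]$, we also get
\begin{equation}\label{compare}
J_E(z,\infty)\le C\,\Phi_E(z-2,\infty),\qquad z\in\mathbb R .
\end{equation}
Tail inequalities that hold for all real $z$ are preserved under convolution. We use this without further mention.

\begin{lemma}\label{apriori}
The following hold for all $z\in\mathbb R$.
\begin{enumerate}[(i)]
\item For every $\eps>0$ and all large $y$, $\psi(z-u)\le C_\eps e^{\eps u}\psi(z)$ for $u\ge0$.
\item $\int\psi(z-u)H(du)\le\psi(z)$, with equality if $z\ge0$.
\item If $\nu$ is a convolution of $j$ factors, each equal to $\Pi$, $J$ or $\Phi$, then $\nu(z,\infty)\le C_j(1+z^+/y)^{j-1}\psi(z)$.
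\end{enumerate}
\end{lemma}

We now prove the theorem. Put $f(z)=\Phi^{*n}(z,\infty)$. For $D=ny-z>0$, $s\ge0$ and $u\ge u_0$, we have
\begin{equation}\label{scaling}
\Phi_{(u,y]}^{*n}(z-s,\infty)\le(1+s/D)^ne^{sh(u)}f(z).
\end{equation}
Indeed, the left side is an integral over points $y-d_i\in(u,y]$ with $\sum d_i<D+s$. Replace each $d_i$ by $d_iD/(D+s)$. This moves the points upward by at most $s$ in total, so $\sum q(y-d_i)$ increases by at most $sh(u)$. The Jacobian gives the remaining factor.

In all parts of the theorem, $x-(n-1)y\to\infty$ and $x\le ny+O(1)$. In this section $a$ is a large fixed number and $E=(a,y]$. Condition on the smallest of $n+1$ summands and use \eqref{scaling} with $s=u$. For $z\le ny-1$, this gives
\[
\Phi_E^{*(n+1)}(z,\infty)\le Cf(z)\int_a^\infty(1+u)^ne^{-\Lambda(u)}du\le Ce^{-\Lambda(a)/2}\psi(z).
\]
By \eqref{compare} and Lemma \ref{apriori}(i), the final bound also holds for $J_E^{*(n+1)}(z,\infty)$ and all $z\le x$. Thus \eqref{factorial} and Lemma \ref{apriori}(iii) yield
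\begin{equation}\label{toomany}
\prob(W_E>n,\,M(y)>x)\le Ce^{-\Lambda(a)/2}\psi(x),
\end{equation}
with $C$ independent of $a$.

On $\{W_E=j\}$, the law of $M(y)$ is $G_a^{*(j+1)}*J_E^{*j}$. For fixed $a$, there is an $\eps>0$ for which $\hat G_a(2\eps)$ is bounded in $y$. For $j\le n$, Lemma \ref{apriori} therefore gives
\begin{equation}\label{smallpart}
\int_{(s,\infty)}J_E^{*j}(x-t,\infty)\,G_a^{*(j+1)}(dt)\le C_ae^{-\eps s}\psi(x).
\end{equation}
For $j<n$, the integral over $[0,s]$ vanishes eventually. So, given $\delta>0$, we can choose first $a$ and then $s$ so large that, eventually,
\begin{equation}\label{sandwich}
(1-\delta)\psi(x)\le\int_{[0,s]}J_E^{*n}(x-t,\infty)\,G_a^{*(n+1)}(dt)\le\psi(x).
\end{equation}

{\em Part (i).} If $n$ numbers in $(0,y]$ have a sum above $x-s$, each of them exceeds $\rho-s\to\infty$. Hence
\[
|G_a|^{n+1}J^{*n}(x,\infty)\le\psi(x)\le(1-\delta)^{-1}J^{*n}(x-s,\infty).
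\]
Apply \eqref{local} on intervals with lengths in $[L,2L]$. It shows that both $J$-terms lie between $(1-\eps)^nf(x+2nL)$ and $(1+\eps)^nf(x-s-2nL)$. By \eqref{scaling} with $u=\rho/2$, we have $f(x+t)\sim f(x)$ for every fixed $t$. Since $\delta$, $\eps$ and $1-|G_a|$ can be made arbitrarily small, $\psi(x)\sim f(x)$.

{\em Part (ii).} By symmetry, $f(x)$ is $n$ times the integral over the region where $u_1$ is the smallest coordinate. There, write $u_i=y-d_i$ for $i\ge2$, $d=\sum_{i\ge2}d_i$, and $u_1=\rho+d+\sigma$ with $\sigma>0$. The integrand equals $|\mu|^{-n}\Fb(\rho)\Fb(y)^{n-1}e^{-\Delta}$, where
\[
\Delta=q(\rho+d+\sigma)-q(\rho+d)+\sum_{i\ge2}d_i\int_0^1\big(h(\rho+td)-h(y-td_i)\big)dt .
\]
Put $\lambda=h(\rho)-h(y)$, which is of order $yw(y)=\Gamma(y)/y$. Since $y-d_i\ge\rho+d$, the two arguments of $h$ differ by at least $(1-t)(y-\rho)$. Hence $\Delta\ge c(h(\rho)\sigma+\lambda d)$ on the whole region. If $h(\rho)\sigma$ and $\lambda d$ are bounded, the point eventually lies in the region, and $\Delta=h(\rho)\sigma+\lambda d+O(1/\Gamma(y))$. Dominated convergence in the variables $h(\rho)\sigma$ and $\lambda d_i$ gives \eqref{product}.

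{\em Part (iii).} For $x=ny+z$, the integral in \eqref{sandwich} involves $J$ only within a bounded distance of $y$. There $J=F_y*U/(1-p)$, while $F_y\{y\}=\Fb(y)$ and $F_y[y-C,y)=o(\Fb(y))$. So $J(y+\cdot)/\Fb(y)$ converges to the untruncated version of $U/(1-p)$, in total variation on bounded sets. Divide \eqref{sandwich} by $\Fb(y)^n$, and let $y\to\infty$, then $s\to\infty$, then $a\to\infty$. We find that $\psi(ny+z)/\Fb(y)^n$ converges, uniformly for bounded $z$, to the untruncated version of
\[
(1-p)^{-n}\big(U^{*n}*\Pi^{*(n+1)}\big)(z,\infty).
\]
By the last identity in \eqref{wh}, this is the series in the theorem. \qed

\section{Proof of Theorem \ref{thm2}}\label{sec2}

From now on, $a$ and $b$ are given by \eqref{cutoffs}. We write $\Theta=[\theta_-,\theta_+]$, and $\lambda=\theta-h(y)$ for $\theta\in\Theta$, with extreme values $\lambda_\pm$. By \eqref{basic}, and since $q(u)/u$ is eventually decreasing,
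\begin{equation}\label{sizes}
N\to\infty,\qquad N^4\le k\le N^{12/\kappa},\qquad \frac ay\le N^{-3},\qquad \frac by\le N^{-3/2},\qquad \lambda_-b\sim b^2w(y)=N .
\end{equation}
Moreover, $a,b\to\infty$ and $\theta_+\to0$. Put $\eps_N=\exp(-N^\kappa/4)$. Then $e^{-\Lambda(a)/2}\le\eps_N$ and $e^{-cN}=O(\eps_N)$, and $k^j\eps_N\to0$ for every $j$.

We call a ladder height {\em intermediate} if it lies in $V=(a,y-b]$, and {\em large} if it lies in $B=(y-b,y]$. We first show that two intermediate ladder heights can be ignored.

\begin{lemma}\label{one}
$\prob(W_V\ge2,\,M(y)>x)=O(k^3\eps_N)\psi(x)$.
\end{lemma}

\begin{proof}
Let $g$ be the density of $\Phi_V^{*2}$, which vanishes outside $[2a,2y]$. For $t\le y+u_0$, \eqref{pitman} and \eqref{tailint} give $g(t)\le C\eps_N\Fb(t)\le C\eps_N\Fb(t-u_0)$.

For $t>y+u_0$, consider $\chi(u)=-q(u)-q(t-u)$ on $[t/2,y]$. We have $\chi'(t/2)=0$ and, by \eqref{basic}, $\chi''\ge w(y)$. So $\chi(u+b)-\chi(u)\ge N/2$ for $t/2\le u\le y-b$. Therefore $g(t)\le2e^{-N/2}|\mu|^{-2}\int_{t/2}^ye^{\chi(u)}du$, which is $e^{-N/2}$ times the density of $\Phi^{*2}$ at $t$.

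Combining the two ranges and using Lemma \ref{apriori}, we obtain
\[
\Phi_V^{*2}(z,\infty)\le C\eps_N\big(\Phi(z-u_0,\infty)+\Phi^{*2}(z,\infty)\big)\le C\eps_N\psi(z),\qquad z\in\mathbb R .
\]
By \eqref{compare}, the final bound also holds for $J_V^{*2}$. Now apply \eqref{factorial} and Lemma \ref{apriori}(iii).
\end{proof}

The measure $Q=G_a*J_B$ describes a run of ladder heights in $(0,a]$ followed by a large one. Put $T_{n,i}(z)=(G_a^{*i}*Q^{*n})(z,\infty)$. Sorting paths by the number $n$ of large ladder heights gives
\begin{align}
\prob(W_V=0,\,M(y)>x)&=\sum_{n\ge0}T_{n,1}(x),\label{dec0}\\
\prob(W_V=W_E=1,\,M(y)>x)&=\int_E\sum_{n\ge0}(n+1)T_{n,2}(x-u)\,J(du),\qquad E\subset V.\label{dec1}
\end{align}
To evaluate these sums, we tilt $Q$. Let $Z$ have law $e^{\theta u}Q(du)/\hat Q(\theta)$, and put $m(\theta)=\expec[Z]$. The function $m$ is continuous and increasing.

\begin{lemma}\label{tilt}
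The following hold uniformly in $\theta\in\Theta$.
\begin{enumerate}[(i)]
\item $\hat G_a(\theta)\to1$, and the tilted version of $G_a$ has bounded moments of every order.
\item $\hat Q(\theta)\sim e^{\theta y}\Fb(y)/(|\mu|\lambda)=e^{\lambda y-\Lambda(y)}/(|\mu|\lambda)$.
\item $\lambda(y-Z)$ converges to the standard exponential law, with all moments. In particular $y-m(\theta)\sim1/\lambda$. Moreover, $\sup_u\prob(u<Z\le u+1)\le C\lambda$ and, for every fixed $R$,
\[
\sup_{|\omega|\le R\theta}\Big|\expec[e^{i\omega(y-Z)}]-\frac{\lambda}{\lambda-i\omega}\Big|\to0 .
\]
\item $K(\theta)=\hat Q(\theta)(1+O(\eps_N))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $S=H_{(0,a]}$. Since $\theta\le h(a)$, Lemma \ref{ladder} and \eqref{pitman} show that $e^{\theta u}S(du)$ gives mass at most $Ce^{-\Lambda(j)}$ to $(j,j+1]$ for $j\ge u_0$. So this measure has bounded moments and, as $\theta\to0$, we have $\hat S(\theta)-p\to0$. Part (i) follows from $\hat G_a=(1-p)/(1-\hat S)$.

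Let $h(v)=\theta$. On $[v,y]$, the derivative of $\theta u-q(u)$ is $\int_v^uw$, which increases from $0$ to $\lambda$. By the last inequality in \eqref{basic}, it is at least $\lambda/3$ on the right half of $[v,y]$. Consequently,
\begin{equation}\label{dom}
e^{\theta u}\Fb(u)\le e^{\theta y}\Fb(y)e^{-\lambda(y-u)/6},\qquad v\le u\le y .
\end{equation}
By \eqref{sizes}, $\lambda b\ge N/2$ and $w(y)/\lambda^2\to0$. So, if $\lambda(y-u)$ is bounded, Taylor's formula gives $e^{\theta u}\Fb(u)\sim e^{\theta y}\Fb(y)e^{-\lambda(y-u)}$. Thus $\hat\Phi_B(\theta)\sim e^{\theta y}\Fb(y)/(|\mu|\lambda)$. Under the tilted version of $\Phi_B$, the variable $\lambda(y-u)$ converges to the exponential law in total variation, and its density at $s$ is at most $Ce^{-s/6}$. As $\theta$ and $\omega$ tend to zero, Lemma \ref{ladder} lets us replace $\Phi_B$ by $J_B$ in the transforms and moments, and it gives the bound for unit intervals. By (i), convolution with $G_a$ changes none of these conclusions. This proves (ii) and (iii).

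For (iv), consider the signed measure $(F_y-F_v)*U$. On $(v,\infty)$ it equals $H$, by \eqref{wh}. Its variation on any unit interval is at most $C\Fb(v)$, because $F_y-F_v$ has total variation $2\Fb(v)$. This gives the first identity below, and adding $(1-\varphi_y)\hat U=1-\hat H$ gives the second:
\begin{align}
(\varphi_y(\theta)-\varphi_v(\theta))\hat U(\theta)&=\int_{(v,y]}e^{\theta u}H(du)+O\big(e^{\theta v}\Fb(v)/\theta\big),\label{num}\\
(1-\varphi_v(\theta))\hat U(\theta)&=1-\int_{(0,v]}e^{\theta u}H(du)+O\big(e^{\theta v}\Fb(v)/\theta\big).\label{den}
\end{align}
From Lemma \ref{ladder}, \eqref{pitman}, \eqref{tailint} and \eqref{dom}, we get
\begin{equation}\label{valley}
\int_{(a,v]}e^{\theta u}(J+\Phi)(du)=O(\eps_N),\qquad
\int_{(v,y-b]}e^{\theta u}(J+\Phi)(du)=O(\eps_N)\hat J_B(\theta).
\end{equation}
The quantity $e^{\theta v}\Fb(v)/\theta$ is at most $ve^{-\Lambda(v)}=O(\eps_N)$. It is also $O(\eps_N)\hat J_B(\theta)$, by \eqref{dom} and $\theta\ge\lambda$. So, up to factors $1+O(\eps_N)$, \eqref{num} equals $(1-p)\hat J_B(\theta)$ and \eqref{den} equals $1-\hat S(\theta)$. The ratio of these two numbers is $\hat Q(\theta)$.
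\end{proof}

\begin{lemma}\label{llt}
Uniformly in $\theta\in\Theta$, $z\in\mathbb R$, $n\ge k/2$ and $i\in\{1,2\}$,
\[
T_{n,i}(z)=\hat Q(\theta)^ne^{-\theta z}\frac{\lambda}{\theta\sqrt{2\pi n}}\left(\exp\Big\{-\frac{\lambda^2(z-nm(\theta))^2}{2n}\Big\}+o(1)\right).
\]
\end{lemma}

\begin{proof}
Let $\Sigma$ have the tilted law of $G_a^{*i}*Q^{*n}$, and put $f_0(t)=e^{-t}I(t>0)$. Then
\[
T_{n,i}(z)=\hat G_a(\theta)^i\hat Q(\theta)^ne^{-\theta z}\,\expec[f_0(\theta(\Sigma-z))].
\]
For every $\eps>0$ there are continuous integrable functions $f_-\le f_0\le f_+$ with compactly supported Fourier transforms and $\int(f_+-f_-)<\eps$; see \cite{GV}. Let $f$ be one of them, with Fourier transform $\tilde f$ supported in $[-R,R]$. By Fourier inversion,
\begin{equation}\label{inversion}
\expec[f(\theta(\Sigma-z))]=\frac{\lambda}{2\pi\theta\sqrt n}\int\tilde f\Big(\frac{\lambda s}{\theta\sqrt n}\Big)\expec\big[e^{is\lambda(\Sigma-z)/\sqrt n}\big]ds .
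\end{equation}
Let $\chi$ be the characteristic function of $\lambda(Z-m(\theta))$. By Lemma \ref{tilt}(iii), $\chi(s/\sqrt n)^n\to e^{-s^2/2}$, and there is a $\delta>0$ such that $|\chi(t)|\le e^{-t^2/4}$ for $|t|\le\delta$ and $|\chi(t)|\le1-c$ for $\delta\le|t|\le R\theta/\lambda$. The last range can be very long. To control it, take an independent copy $Z'$ of $Z$ and note that
\[
\int_{-1}^1|\expec[e^{i\omega Z}]|^2d\omega\le\int_{-2}^2(2-|\omega|)\expec[e^{i\omega(Z-Z')}]d\omega\le C\,\expec[\min\{1,(Z-Z')^{-2}\}]\le C\lambda .
\]
Thus $\int_{|t|\le R\theta/\lambda}|\chi(t)|^2dt\le C$, and the range $|s|>\delta\sqrt n$ contributes $O(\sqrt n(1-c)^{n-2})$ to the integral in \eqref{inversion}. By dominated convergence and Lemma \ref{tilt}(i), the remaining range contributes
\[
\sqrt{2\pi}\,\exp\Big\{-\frac{\lambda^2(z-nm(\theta))^2}{2n}\Big\}\int f+o(1),
\]
uniformly in $z$. Now let $\eps\downarrow0$.
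\end{proof}

Given $z\in[x-y,x]$, call $n\ge0$ {\em regular} if $nm(\theta_-)\le z\le nm(\theta_+)$. Since $m(\theta)\sim y$ on $\Theta$, regular $n$ satisfy $n\sim k$. For such $n$, apply Lemma \ref{llt} with the solution $\theta$ of $m(\theta)=z/n$. This $\theta$ minimizes $\hat Q(\theta)^ne^{-\theta z}$, and $\theta/\lambda=1+h(y)/\lambda\sim1+h(y)(y-z/n)$. Together with Lemma \ref{tilt}(iv), this gives
\begin{equation}\label{regular}
T_{n,i}(z)\sim A_n(z)\qquad\text{uniformly for regular }n.
\end{equation}
It remains to discard the other $n$. The idea is that, at either end of $\Theta$, using one more intermediate ladder height gains a factor $e^N$ without any change of tilt. We put $A_0=0$.

\begin{lemma}\label{boundary}
We have $\hat Q(\theta_-)\to0$ and $\hat Q(\theta_+)\to\infty$. Uniformly in $z\in[x-y,x]$ and $i\in\{1,2\}$,
\[
\sum_{n\ \mathrm{not\ regular}}(n+1)\big(T_{n,i}(z)+A_n(z)\big)=O(\eps_N)\psi(z).
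\]
\end{lemma}

\begin{proof}
Let $\theta\in\{\theta_-,\theta_+\}$, $j=\lfloor z/m(\theta)\rfloor\sim k$ and $\rho=z-jm(\theta)\in[0,y)$. Let $E\subset(0,y]$ be an interval all of whose points are within $2\sqrt j/\lambda$ of $\rho$. Lemma \ref{apriori}(ii), the inequality $\psi\ge T_{j,1}$ and Lemma \ref{llt} give
\begin{equation}\label{lower}
\psi(z)\ge\int_ET_{j,1}(z-u)H(du)\ge\frac{c\lambda}{\theta\sqrt j}\,\hat Q(\theta)^je^{-\theta z}\int_Ee^{\theta u}H(du).
\end{equation}

First take $\theta=\theta_+=h(a)$. We have $\Lambda(a)\le N$, $ah(a)\le N$ and $a(h(a)-h(2a))\ge\Gamma(2a)/8\to\infty$. So $\theta/\lambda\le N$ and, for $u\ge aN$,
\begin{equation}\label{gain}
\theta_+u-q(u)=-\Lambda(a)+\int_a^u(h(a)-h(t))dt\ge-N+(N-2)\Gamma(2a)/8\ge N .
\end{equation}
Taking $u=y$ shows that $\hat Q(\theta_+)\to\infty$. Choose $E\subset(aN,y]$ of length $a$, with all its points within $a(N+1)$ of $\rho$. This is allowed, because $a(N+1)\lambda\le N(N+1)\le2\sqrt j$. By \eqref{gain} and \eqref{local}, the last integral in \eqref{lower} is at least $e^N$.

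Every $n$ with $nm(\theta_+)<z$ satisfies $n\le j$. For these $n$, both $T_{n,i}(z)$ and $A_n(z)$ are at most $2\hat Q(\theta)^ne^{-\theta z}$, by Markov's inequality and Lemma \ref{tilt}. Their contribution to the sum is therefore at most
\[
Ck\,\hat Q(\theta)^je^{-\theta z}\le Ck^{3/2}Ne^{-N}\psi(z)=O(\eps_N)\psi(z).
\]

Next take $\theta=\theta_-=h(y-b)$. Here $\lambda y\sim\sqrt{N\Gamma(y)}=o(\Lambda(y))$ and $1/\lambda\le y$, so $\hat Q(\theta_-)\to0$ by Lemma \ref{tilt}(ii). Choose $E\subset(b,y-4b]$ of length $b$, with all its points within $5b$ of $\rho$. This is allowed, because $5b\lambda\sim5N$. The function $\theta u-q(u)$ decreases on $[b,y-b]$, and its value at $y-4b$ is
\[
\theta y-q(y)-4\lambda b+(8+o(1))b^2w(y)=\theta y-q(y)+(4+o(1))N .
\]
Since $b\ge1/\lambda$, the last integral in \eqref{lower} is at least $e^N\hat Q(\theta)$.

Every $n$ with $nm(\theta_-)>z$ satisfies $n\ge j+1$ and $y-z/n\ge1/(2\lambda)$. By Lemma \ref{llt} and \eqref{defA}, both $T_{n,i}(z)$ and $A_n(z)$ are then at most $C\lambda(\theta\sqrt j)^{-1}\max\{\hat Q(\theta),K(\theta)\}^ne^{-\theta z}$. Their contribution to the sum is at most
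\[
Ck\frac{\lambda}{\theta\sqrt j}\,\hat Q(\theta)^{j+1}e^{-\theta z}\le Cke^{-N}\psi(z)=O(\eps_N)\psi(z).\qedhere
\]
\end{proof}

Insert \eqref{regular} and Lemma \ref{boundary} into \eqref{dec0} and \eqref{dec1}. The error terms are $o(\psi(x))$, because $\int\psi(x-u)(J+\Phi)(du)\le Ck\psi(x)$ by Lemma \ref{apriori}(iii). Since $\theta_+\to0$, \eqref{defA} shows that $A(z+u)\sim A(z)$ uniformly for bounded $u$, so we may replace $J$ by $\Phi$. For every interval $E\subset V$ whose length tends to infinity, we obtain
\begin{align}
\prob(W_V=0,\,M(y)>x)&=A(x)+o(\psi(x)),\label{fin0}\\
\prob(W_V=W_E=1,\,M(y)>x)&=k\int_EA(x-u)\Phi(du)+o(\psi(x)).\label{fin1}
\end{align}
Taking $E=V$ and using Lemma \ref{one} proves Theorem \ref{thm2}. \qed

\medskip\noindent
{\bf Remarks.}
\begin{enumerate}
\item By Lemma \ref{boundary}, \eqref{main}, \eqref{fin0} and \eqref{fin1} remain true if $A(z)$ is replaced by $A^\circ(z)$, the sum of $A_n(z)$ over regular $n$. We use this form in the next two sections.
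\item Lemma \ref{tilt} gives $K(\theta)\sim e^{\theta y}\Fb(y)/(|\mu|(\theta-h(y)))$. This simpler expression is not accurate enough for use in \eqref{defA}, where $K$ is raised to a power $n\to\infty$.
\end{enumerate}

\section{Proof of Theorem \ref{thm3}}\label{sec3}

We first locate $\gamma$, assuming only the conditions of Theorem \ref{thm2}. The function $K$ is continuous, and $K(\theta)=1$ if and only if $\varphi_y(\theta)=1$. Hence $\gamma\in\Theta$, by Lemma \ref{boundary}. With $\lambda_\gamma=\gamma-h(y)\in[1/y,1]$, Lemma \ref{tilt} gives $e^{\lambda_\gamma y-\Lambda(y)}\sim|\mu|\lambda_\gamma$. Therefore
\begin{equation}\label{root}
\lambda_\gamma y=\Lambda(y)+O(\log y)\sim\Lambda(y),\qquad \gamma y=q(y)+O(\log y),\qquad e^{-\gamma y}\sim\frac{\Fb(y)}{|\mu|\lambda_\gamma}.
\end{equation}
The derivative of $q(u)/u$ is $-\Lambda(u)/u^2$, so
\begin{equation}\label{chord}
q(sy)-sq(y)=s\int_s^1\Lambda(\sigma y)\sigma^{-2}d\sigma,\qquad u_0/y\le s\le1 .
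\end{equation}
Take $s=aN/y\to0$. Then \eqref{gain} gives $\lambda_+y\ge q(sy)/s-q(y)$, and this is of larger order than $\Lambda(y)$ by \eqref{chord}, because $\int_0^1\sigma^{\xi-2}d\sigma=\infty$. We saw earlier that $\lambda_-y=o(\Lambda(y))$. Thus
\begin{equation}\label{inside}
\lambda_-/\lambda_\gamma\to0,\qquad\lambda_+/\lambda_\gamma\to\infty .
\end{equation}

Now let $k/\Lambda(y)\to t$, so that Theorem \ref{thm2} applies. Let $z\in[x-y,x]$ and $D=n-z/y$. By \eqref{inside} and Lemma \ref{tilt}(iii), every $n$ for which $D$ stays in a compact subset of $(0,\infty)$ is regular. For regular $n$, the solution of $m(\theta)=z/n$ satisfies $\lambda y\sim n/D$. Since $\hat Q(\gamma)\to1$, Lemma \ref{tilt}(ii) gives $\hat Q(\theta)\sim e^{(\lambda-\lambda_\gamma)y}\lambda_\gamma/\lambda$. The logarithm of the denominator in \eqref{defA} is $O(\log q(y))=o(n)$. Hence, uniformly in $z$ and regular $n$,
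\begin{align}
\log\big(e^{\gamma z}A_n(z)\big)&=(\lambda-\lambda_\gamma)yD+n\log(\lambda_\gamma/\lambda)+o(n)\nonumber\\
&=n-\lambda_\gamma yD+n\log(\lambda_\gamma yD/n)+o(n)\nonumber\\
&=-\Lambda(y)\big(\beta_t(D)+o(1+\beta_t(D))\big).\label{bulk}
\end{align}
By \eqref{root} and \eqref{chord}, for every $\delta>0$,
\begin{equation}\label{jump}
\log\big(e^{\gamma sy}\Fb(sy)\big)=-\Lambda(y)(g_\xi(s)+o(1))\qquad\text{uniformly in }s\in[\delta,1].
\end{equation}
For $a/y\le s\le\delta$, the left side is at most $O(\log y)$.

Multiply \eqref{main} by $e^{\gamma x}$, and substitute $u=sy$ and $z=x-u$. Then $s=x/y+D$ modulo one, and the factor $ky$ is $e^{o(\Lambda(y))}$. The function $\beta_t$ is convex, tends to infinity at $0$, and grows linearly at infinity. So \eqref{bulk} and \eqref{jump} determine the decay rate of each term on the scale $\Lambda(y)$:
\begin{itemize}
\item The term $A^\circ(x)$ has rate $\mathcal I_0=\min\{\beta_t(D):D>0,\ r+D\in\mathbb Z\}$.
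\item The integral over $s\in(\delta,1-\delta]$ has rate $\mathcal I_\delta$, the minimum of $\beta_t(D)+g_\xi(r+D)$ over those $D>0$ for which the fractional part of $r+D$ lies in $[\delta,1-\delta]$.
\item The rest of the integral has rate at least $\mathcal I_0-\eps(\delta)$, where $\eps(\delta)\to0$ as $\delta\downarrow0$. This holds because $g_\xi\ge0$ and $\mathcal I_0$ is continuous in $r$.
\end{itemize}
Letting $\delta\downarrow0$ proves \eqref{rate}. The minimum there is attained because $g_\xi$ is lower semicontinuous. By \eqref{fin0}, \eqref{fin1} and Lemma \ref{one}, we also see that $\pi_\delta\to0$ if $\mathcal I_\delta>\mathcal I_0$, and that $\pi_\delta\to1$ for all small $\delta$ if $\mathcal I(t,r)<\mathcal I_0$.

To compare these numbers, write $D=D_0+s$ with $r+D_0\in\mathbb Z$ and $s\in(0,1)$. By convexity, $\beta_t(D_0+s)-\beta_t(D_0)$ increases in $D_0>0$, and $\beta_t(D_0+s)-\beta_t(D_0+1)$ decreases in $D_0>-s$. At $D_*=1/(e^{1/t}-1)$ we have $\beta_t(D_*)=\beta_t(D_*+1)$, and both differences equal $s-t\log(1-s+se^{1/t})$. Using the first difference if $D_0\ge D_*$ and the second otherwise, we get
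\begin{equation}\label{crit}
\beta_t(D)+g_\xi(s)-\mathcal I_0\ge s+g_\xi(s)-t\log(1-s+se^{1/t}),
\end{equation}
with equality if $D_0=D_*$. The term $t\log(1-s+se^{1/t})$ is the logarithm of the $L^{1/t}$-norm of a non-constant random variable, so it decreases strictly in $t$. If $t>t_\xi$, the right side of \eqref{crit} is therefore positive on $(0,1)$, which proves (i). If $t<t_\xi$, it is negative for some $s$. Then $\mathcal I(t,r)<\mathcal I_0$ for $r=-D_*$ and, by continuity, for nearby $r$. This proves (ii).

Finally, for $s\in(0,1)$, the term $t\log(1-s+se^{1/t})$ is less than one and tends to one as $t\downarrow0$. We have $s+g_0(s)=1$, and $s+g_\xi(s)<1$ for $\xi>0$. So $t_0=0$, and $t_\xi>0$ for $\xi>0$. Bounding second derivatives in $s$ gives
\[
g_\xi(s)\ge\tfrac12\xi s(1-s),\qquad t\log(1-s+se^{1/t})-s\le\tfrac12t(e^{1/t}-1)^2s(1-s).
\]
As $t(e^{1/t}-1)^2\to0$ for $t\to\infty$, it follows that $t_\xi<\infty$. \qed

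\section{Proof of Theorem \ref{thm4}}\label{sec4}

The relations \eqref{root} do not involve $x$, and they give \eqref{gamma}. Suppose first that $\delta\Lambda(y)^2\le k\le q(y)^3$. Then $N^4=\Gamma(y)$, so $\eps_N$ is smaller than every power of $1/q(y)$.

We begin by identifying $\ell$. Differentiating $(1-\varphi_y)\hat U=1-\hat H$ at $\gamma$ gives $\varphi_y'(\gamma)\hat U(\gamma)=\hat H'(\gamma)$. By \eqref{valley}, $\hat J_V'(\gamma)=O(y\eps_N)$. Since $K(\gamma)=1$, the proof of Lemma \ref{tilt}(iv) shows that $(1-\varphi_v(\gamma))\hat U(\gamma)$, $1-\hat S(\gamma)$ and $(1-p)\hat J_B(\gamma)$ agree up to factors $1+O(\eps_N)$. Hence
\begin{equation}\label{ell}
\ell=(1+O(\eps_N))\left(\frac{\hat S'(\gamma)}{1-\hat S(\gamma)}+\frac{\hat J_B'(\gamma)}{\hat J_B(\gamma)}\right)=(1+O(\eps_N))\,m(\gamma).
\end{equation}
In particular, $y-\ell\sim1/\lambda_\gamma\sim y/\Lambda(y)$.

For $z\in[x-y,x]$, put $s_n=\lambda_\gamma(z-nm(\gamma))/\sqrt k$. These points form a lattice with spacing $\Delta=\lambda_\gamma m(\gamma)/\sqrt k\sim\tau^{-1/2}$, and $\lambda_\gamma/(\gamma\sqrt k)\sim\Delta/q(y)$. By \eqref{inside}, all $n$ with bounded $s_n$ are regular. For these $n$, \eqref{regular} and Lemma \ref{llt} with $\theta=\gamma$ give
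\[
q(y)e^{\gamma z}A_n(z)=\frac{\Delta}{\sqrt{2\pi}}\big(e^{-s_n^2/2}+o(1)\big).
\]
For the other regular $n$, use Lemma \ref{llt} with $\theta=\gamma\pm\lambda_\gamma/\sqrt k$, taking the sign of $s_n$. These points lie in $\Theta$ by \eqref{inside}. Since $(\log\hat Q)''\sim\lambda^{-2}$ by Lemma \ref{tilt}(iii), we have $\log\hat Q(\theta)=\pm m(\gamma)\lambda_\gamma/\sqrt k+O(1/k)$. It follows that
\[
q(y)e^{\gamma z}A_n(z)\le C\Delta e^{-|s_n|}.
\]
As $\Delta$ is bounded, we may sum over $n$. Poisson summation and \eqref{ell} yield
\[
q(y)e^{\gamma z}A^\circ(z)=\frac{\Delta}{\sqrt{2\pi}}\sum_{n\in\mathbb Z}e^{-s_n^2/2}+o(1)=\vartheta_{1/\Delta^2}\big(z/m(\gamma)\big)+o(1)=\vartheta_\tau(z/\ell)+o(1).
\]
The Gaussian sum shows that $\vartheta_\tau$ is bounded away from zero and infinity for $\tau\ge\delta$. By \eqref{valley}, the integral term in \eqref{main}, with $A^\circ$ in place of $A$, is then $O(k\eps_N)e^{-\gamma x}/q(y)$. This proves \eqref{theta} for $x\le x_1:=yq(y)^3$.

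Now let $x>x_1$, and put $R(x)=q(y)e^{\gamma x}\psi(x)$. The measure $e^{\gamma u}H(du)$ is a probability measure on $(0,y]$, and $R(x)=\int R(x-u)e^{\gamma u}H(du)$ by Lemma \ref{apriori}(ii). For fixed $y$, $R$ is bounded by \eqref{cl}. Iterating until the argument is at most $x_1$, we see that $R(x)$ is an average of values of $R$ on $(x_1-y,x_1]$. On that interval and beyond it, $\tau\ge q(y)/2\to\infty$, so $\vartheta_\tau\to1$ uniformly. Hence $R(x)\to1$ uniformly in $x>x_1$. This completes the proof of \eqref{theta} and shows that $C(y)\sim1/q(y)$.

The ``if'' part of the last assertion is now immediate. Conversely, suppose that $x_0(y)\le\tau_0y\Lambda(y)^2$ along a subsequence, with $\tau_0>0$. Let $x$ be the first multiple of $\ell$ above $\tau_0y\Lambda(y)^2$. Then $R(x)\to\vartheta_{\tau_0}(0)>1$. \qed

\section{Application to re-insurance with Weibull-type claims}\label{sec5}

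In the model of \cite[Section 4]{JZ}, an insurer with capital $x$ receives one unit of premium per claim. The claims $Y_i\ge0$ are i.i.d.\ with $\expec[Y_1]<1$. For a fixed $\alpha>0$, a claim of size at least $\alpha x$ is paid in full by a re-insurer. The ruin probability is
\[
P_\alpha(x)=\prob\Big(\sup_{n\ge0}\sum_{i=1}^n\big(Y_iI(Y_i<\alpha x)-1\big)>x\Big).
\]
Large claims are thus removed instead of capped. The first remark of that section leaves the asymptotics for Weibull-type claims open. The next result gives them, under the same restriction on $\alpha$ as in \cite{JZ}.

\begin{proposition}\label{reins}
Suppose that $X=Y_1-1$ satisfies Assumption A, and that $1/\alpha=n-1+r$ with an integer $n\ge1$ and $r\in(0,1)$. Put $y=\alpha x-1$ and $\rho=x-(n-1)y$. Then, as $x\to\infty$,
\[
P_\alpha(x)\sim\frac{n\Fb(\rho)}{|\mu|h(\rho)}\left(\frac{r^{1-\xi}\Fb(y)}{|\mu|(h(\rho)-h(y))}\right)^{n-1}.
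\]
In particular, if $\prob(Y_1>u)=\exp\{-u^\xi\}$ for large $u$, with $\xi\in(0,1)$, then
\[
P_\alpha(x)\sim\frac{n\,r^{n(1-\xi)}}{(r^{\xi-1}-1)^{n-1}}\left(\frac{(\alpha x)^{1-\xi}}{\xi|\mu|}\right)^n\exp\big\{-(n-1+r^\xi)(\alpha x)^\xi\big\}.
\]
\end{proposition}

\begin{proof}
The steps of the re-insured walk equal $X_i$ if $X_i<y$, and $-1$ otherwise. They are at most $\min\{X_i,y\}$, so the tail of the supremum is at most $\psi$. Let $\tilde J$ be the analogue of $J$ for this walk. Its steps have tail $\Fb(u)-\Fb(y)$ on $(0,y]$. The proof of Lemma \ref{ladder} therefore gives $\tilde J(u,u+1]\le C\Fb(u)$ and, for the intervals in \eqref{local},
\[
|\tilde J(E)-\tilde\Phi(E)|\le\eps\,\Phi(E),\qquad \tilde\Phi(du)=\big(1-\Fb(y)/\Fb(u)\big)\Phi(du).
\]
So \eqref{compare}, \eqref{toomany} and \eqref{smallpart} hold for the re-insured walk, with the same $\Phi$ and $\psi$ on their right sides. We have $\tilde\Phi\le\Phi$, and $f(x+t)\sim\psi(x)$ for fixed $t$. The argument for Theorem \ref{thm1}(i) now yields
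\[
P_\alpha(x)=\tilde\Phi^{*n}(x,\infty)+o(\psi(x)).
\]
This is the integral in the proof of Theorem \ref{thm1}(ii), with the extra factor $\prod_i(1-\Fb(y)/\Fb(u_i))\in[0,1]$. For bounded $h(\rho)\sigma$ and $\lambda d$, that factor is $\prod_{i\ge2}(1-e^{-h(y)d_i})+o(1)$. In the limit, the $d_i$ are independent and exponential with rate $\lambda=h(\rho)-h(y)$. Each of the $n-1$ factors has mean $h(y)/h(\rho)\to r^{1-\xi}$. Hence $P_\alpha(x)\sim r^{(n-1)(1-\xi)}\psi(x)$, and \eqref{product} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Asm} S. Asmussen. {\em Applied Probability and Queues}, second edition. Springer, 2003.

\bibitem{AP} S. Asmussen and M. Pihlsg\aa rd. Performance analysis with truncated heavy-tailed distributions. {\em Methodol. Comput. Appl. Probab.}, 7:439--457, 2005.

\bibitem{BR} R.R. Bahadur and R. Ranga Rao. On deviations of the sample mean. {\em Ann. Math. Statist.}, 31:1015--1027, 1960.

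\bibitem{BBRZ} M. Bazhba, J. Blanchet, C.-H. Rhee and B. Zwart. Sample path large deviations for L\'evy processes and random walks with Weibull increments. {\em Ann. Appl. Probab.}, 30:2695--2739, 2020.

\bibitem{BGT} N.H. Bingham, C.M. Goldie and J.L. Teugels. {\em Regular Variation}. Cambridge University Press, 1987.

\bibitem{BB} A.A. Borovkov and K.A. Borovkov. {\em Asymptotic Analysis of Random Walks: Heavy-Tailed Distributions}. Cambridge University Press, 2008.

\bibitem{Cha} A. Chakrabarty. Effect of truncation on large deviations for heavy-tailed random vectors. {\em Stochastic Process. Appl.}, 122:623--653, 2012.

\bibitem{CB} A. Chong and K. Borovkov. Large deviation probabilities for sums of censored random variables with regularly varying distribution tails. arXiv:2506.03727, 2025.

\bibitem{GV} S.W. Graham and J.D. Vaaler. A class of extremal functions for the Fourier transform. {\em Trans. Amer. Math. Soc.}, 265:283--302, 1981.

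\bibitem{JZ} A.J.E.M. Janssen and B. Zwart. Infinite-horizon Fuk-Nagaev inequalities. {\em J. Appl. Probab.}, 62:1076--1088, 2025. Statements and remarks are quoted from arXiv:2403.03524, March 2024.

\bibitem{KM} C. Kerriou and P. M\"orters. The fewest-big-jumps principle and an application to random graphs. arXiv:2206.14627, 2022.

\bibitem{KLP} T. Klein, A. Lagnoux and P. Petit. Large deviation results for triangular arrays of semiexponential random variables. arXiv:2010.09276, 2020.

\bibitem{Klu} C. Kl\"uppelberg. Subexponential distributions and integrated tails. {\em J. Appl. Probab.}, 25:132--141, 1988.

\bibitem{Nag} A.V. Nagaev. Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I and II. {\em Theory Probab. Appl.}, 14:51--64 and 193--208, 1969.

\bibitem{Pit} E.J.G. Pitman. Subexponential distribution functions. {\em J. Austral. Math. Soc. Ser. A}, 29:337--347, 1980.

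\bibitem{Sto} C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. {\em Ann. Math. Statist.}, 36:546--551, 1965.

\bibitem{Ver} N. Veraverbeke. Asymptotic behaviour of Wiener-Hopf factors of a random walk. {\em Stochastic Process. Appl.}, 5:27--37, 1977.

\end{thebibliography}

\appendix
\section{Bounding ladder height measures}

\begin{proof}[Proof of Lemma \ref{ladder}]
The untruncated walk reaches its supremum, and its first weak descending ladder point, at finite times. Suppose that $y$ exceeds all steps up to these times. Then the truncated walk has the same ascending ladder heights and the same first descending ladder height $-Z^-$. So $H$ and the law of $Z^-$ converge in total variation, and so does $U$ on bounded sets. Also, $p=\prob(M(y)>0)$ increases to $\prob(M(\infty)>0)\in(0,1)$.

By Wald's identity and duality, $\expec[Z^-]=|\expec[\min\{X,y\}]|/(1-p)$. This converges to its untruncated value, so $Z^-$ is uniformly integrable as $y\to\infty$. Wald's identity also gives, for every $R>0$,
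\begin{equation}\label{wald}
\frac{t}{\expec[Z^-]}\le U[-t,0]\le\frac{t+R}{\expec[\min\{Z^-,R\}]} .
\end{equation}
An interval $E$ of length $t$ satisfies $U(E)\le U[-t,0]$. In particular, unit intervals have bounded measure. Consequently, the descending ladder process overshoots a given level by more than $R$ with probability at most $C\sum_{j\ge0}\prob(Z^->R+j)$. For large $R$ this is at most $\eps$, and then $U(E)\ge(1-\eps)U(-(t-R),0]$ if $E\subset(-\infty,0]$. With \eqref{wald}, we conclude that
\begin{equation}\label{renewal}
\frac{U(E)}{1-p}\sim\frac{t}{|\mu|}\qquad\text{as }t,y\to\infty,
\end{equation}
uniformly over intervals $E\subset(-\infty,0]$ of length $t$.

Now let $E=(u,u+t]\subset(0,y]$. By \eqref{wh}, $J(E)=(1-p)^{-1}\int_{(u,y]}U(E-s)F_y(ds)$. This gives $J(u,u+1]\le C\Fb(u)$. For $s\ge u+t$ we have $E-s\subset(-\infty,0]$. So \eqref{renewal} gives a $t_0$ such that, for $t\ge t_0$,
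\[
(1-\eps/2)\,t\,\Fb(u+t)\le|\mu|J(E)\le(1+\eps/2)\,t\,\Fb(u).
\]
Since $\Fb(u+2t_0)\sim\Fb(u)$, this proves \eqref{local} for $t\in[t_0,2t_0]$ and large $u$. Longer intervals are disjoint unions of such intervals.
\end{proof}

\begin{proof}[Proof of Lemma \ref{apriori}]
The strong Markov property and monotonicity give $\psi(z)\ge\psi(z-u)\psi(u)$ for $u\ge0$. Choose $L$ with $q(L)\le\eps L$. For $y>L$, we have $\psi(u)\ge\Fb(L)^{1+u/L}\ge\Fb(L)e^{-\eps u}$. This proves (i). Part (ii) follows by conditioning on the first ladder height if $z\ge0$, and is trivial if $z<0$.

For (iii), note that $J(z,\infty)\le C\psi(z)$. By \eqref{local} with $\eps=1/2$, we have $\Phi(z,\infty)\le CJ(z-L,\infty)$ for all $z$, and this is at most $C\psi(z)$ by (i). By induction, it therefore suffices to show that
\begin{equation}\label{twofold}
\int\psi(z-u)\Pi(du)\le C(1+z/y)\psi(z),\qquad z\ge0 .
\end{equation}
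Since $uh(u)\ge3$ for $u\ge u_0$, we have $\int_y^\infty\Fb\le y\Fb(y)/2\le\int_{y/2}^y\Fb$. So \eqref{ver} and \eqref{local} give, for $0\le u\le y/2$,
\[
\Pi(u,\infty)\le\prob(M(\infty)>u)\le C\int_u^\infty\Fb\le C\int_u^y\Fb\le CH(u,\infty).
\]
The total mass of $H$ is bounded below, and $u\mapsto\psi(z-u)$ is non-decreasing. Using (ii), we obtain for all real $z$
\begin{equation}\label{block}
\int_{[0,y/2]}\psi(z-u)\Pi(du)\le C\int\psi(z-u)H(du)\le C\psi(z).
\end{equation}
The measure $\Pi/(1-p)$ counts the expected number of ladder points in a set. For $s\ge0$, let $\sigma$ be the first ladder point in $[s,\infty)$, with $\sigma=\infty$ if there is none. The strong Markov property and \eqref{block} give the first inequality below. The second follows from (ii) by optional stopping:
\[
\int_{[s,s+y/2]}\psi(z-u)\Pi(du)\le C\,\expec[\psi(z-\sigma);\sigma<\infty]\le C\psi(z).
\]
Cover $[0,z]$ by at most $1+2z/y$ such intervals, and add $\Pi(z,\infty)=\psi(z)$. This proves \eqref{twofold}.
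\end{proof}

\end{document}
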